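# THE LIMIT LAW OF THE LEAST SQUARES MODE IN UNIMODAL REGRESSION WITH SUB-GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

We find the limit distribution of the least squares estimator of the mode of a unimodal regression function. We assume a peak of order $s>0$, a regular random design, and iid errors with a sub-Gaussian upper tail and an exponentially bounded lower tail. The rate is $n^{-1/(2s+1)}$, without a logarithmic factor, and the limit is a point drawn from a multiplicative chaos built on Brownian motion. After scaling, the limit is the same for all error laws whose variance proxy is at most $3/2$ times the variance, including the normal. Beyond this threshold the chaos changes with the ratio of the two.

## 1. Introduction

Suppose that we observe
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $f_0$ is unimodal and its mode $m_0$ is unknown. Order the data by the $X_i$, split them at some place, and fit a nondecreasing sequence before the split and a nonincreasing one after it. The nonparametric least squares estimator (NPLSE) $\widehat m_n$ is any design point adjacent to a split with the smallest residual sum of squares. Shoung and Zhang (2001) bounded its error. We determine its asymptotic distribution.

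Throughout, the $X_i$ are iid from a continuous distribution that has a density near $m_0$. This density is continuous at $m_0$, with value $g_0>0$. For some $s>0$ and $B_0>0$,
$$f_0(m_0)-f_0(x)=(B_0+o(1))|x-m_0|^s\qquad\text{as }x\to m_0. \tag{1.2}$$
The errors are iid and independent of the design, with mean zero and variance $\sigma^2>0$. Their moment generating function is finite near zero, and their upper variance proxy is finite:
$$\tau^2=\sup_{t>0}\,2t^{-2}\log Ee^{t\varepsilon_1}<\infty. \tag{1.3}$$

Let $B$ be a two-sided standard Brownian motion. In Section 2 we define, as functionals of $B$, a continuous process $G$ depending on $s$ and nonatomic random measures $Z_\lambda$, $0<\lambda\le1/3$. The measure $Z_\lambda$ is a multiplicative chaos, subcritical for $\lambda<1/3$ and critical for $\lambda=1/3$.

**THEOREM 1.1.** *Under the above conditions on the design, on $f_0$ and on the errors, put*
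$$\lambda=\min\Big\{\frac13,\ \frac{\sigma^2}{2\tau^2}\Big\}. \tag{1.4}$$
*Then*
$$\big(B_0^2g_0\,n/\sigma^2\big)^{1/(2s+1)}(\widehat m_n-m_0)\ \to_d\ \xi_\lambda,\qquad P\{\xi_\lambda\in A\mid B\}=\frac{\int_Ae^{\lambda G}\,dZ_\lambda}{\int_{\mathbb R}e^{\lambda G}\,dZ_\lambda}. \tag{1.5}$$
*The denominator is positive and finite a.s. The convergence holds jointly with that of the rescaled partial sums of the errors around $m_0$ to $B$.*

**COROLLARY 1.2.** *The laws of $(B,\xi_\lambda)$, $0<\lambda\le1/3$, are mutually singular, and $|\xi_\lambda|\to\infty$ in probability as $\lambda\downarrow0$.*

The rate in (1.5) is the minimax rate discussed by Shoung and Zhang (2001). They suggested that the NPLSE, like any estimator adapting to $s$, has to lose a logarithmic factor. Under our conditions there is no such loss in probability.

The limit has two unusual features. First, $B$ does not determine it, so the NPLSE behaves asymptotically like a randomized estimator. Second, the usual invariance principle holds only up to a threshold. Normal errors, uniform errors and all others with $\tau^2\le3\sigma^2/2$ give $\lambda=1/3$. The contaminated normal $0.9N(0,1)+0.1N(0,9)$ gives $\lambda=1/10$. By Corollary 1.2, the limiting error can be made arbitrarily large while $\sigma$ is held fixed.

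Three lines of earlier work are relevant.

For the NPLSE itself, Shoung and Zhang (2001) proved an almost sure bound of order $\{(\log n)^2/n\}^{1/(2s+1)}$ for sub-Gaussian errors. For exponentially bounded tails they obtained the same bound with $(\log n)^3$, and we use this as a preliminary localization. Chatterjee and Lafferty (2019) and Bellec (2018) bounded the risk of the whole unimodal fit, and Baraud (2026) showed that this fit is not robust to heteroscedasticity. Feng et al. (2022) estimated an inflection point by least squares, again up to a logarithmic factor. None of these papers gives a limit law.

For other estimators, limit laws are known. Examples are isotonic regression at a point [Brunk (1970)], kernel estimators of the mode [Eddy (1980), Müller (1989)] and the log-concave mode [Balabdaoui, Rufibach and Wellner (2009)]. These limits are functionals of the limiting Gaussian process. In the regression cases the errors enter only through their variance.

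Our method comes from the extreme value theory of log-correlated fields. Counting high points under a barrier follows Aïdékon (2013) and Bramson, Ding and Zeitouni (2016). For critical chaos and its role in extremes, see Duplantier et al. (2014) and Biskup and Louidor (2016). A freezing transition like (1.4) is known on trees [Derrida and Spohn (1988)], including branching random walks with perturbed leaves [Bandyopadhyay and Ghosh (2021)]. The least squares criterion is neither Gaussian nor indexed by a tree, so those theorems do not apply to it.

Section 2 defines the limit and outlines the argument. Section 3 contains the proofs.

## 2. The criterion, its limit and an outline of proof

Take $\sigma=1$. Let $\varepsilon_k$, $k\in\mathbb Z$, be iid errors and let $N\ge1$ be real. Let $S$ be the piecewise linear path with $S(0)=0$ and increment $\varepsilon_k/\sqrt N$ over $[(k-1)/N,k/N]$. For a path $\omega$, which is $S$ unless stated otherwise, set
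$$M_x(y)=\sup_{a\le x\le b}\{\omega(b)-\omega(a)-y(b-a)\},\qquad W_r^t(x)=2\int_{e^{r/2}}^{e^{t/2}}M_x(y)\,dy, \tag{2.1}$$
and $W=W_0^\infty$. We shall see that the NPLSE maximizes $W$ plus a process converging to
$$G(x)=2\int_{-\infty}^1\{\bar M_x(y)-\bar M_0(y)\}\,dy+2\int_1^\infty\{\bar M_x(y)-M_x(y)\}\,dy. \tag{2.2}$$
In (2.2), $M$ is computed from $B$, and $\bar M$ from $B(x)-\int_0^x|z|^sdz$.

The *half paths* at $x$ are $\omega(x+z)-\omega(x)$ and $\omega(x)-\omega(x-z)$, $z\ge0$. The linear pieces of their least concave majorants are the *faces* at $x$. A face of length $\ell$ and slope $u>0$ has *height* $\ell u$, *level* $2\log u$ and *gain* $\ell u^2$. Summing over the faces,
$$M_x(y)=\sum\ell(u-y)^+,\qquad W(x)=\sum\ell\{(u-1)^+\}^2 .$$
The part of a half path under the faces with levels in a given interval is called a *segment*. We use three classical facts.

* (F1) For $S$ and for $B$, segments belonging to different sides or to disjoint intervals of levels are independent. This is the Wiener–Hopf splitting at the first maximum of $\omega(z)-yz$.
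* (F2) For a half path of $S$, sums $\sum\ell\varphi(u)$ are distributed as sums over a Poisson process of points $(\ell,u)$ with intensity $\sum_{k\ge1}k^{-1}P\{(k/N,NS(k/N)/k)\in\cdot\}$, restricted to $u>0$. This follows from (F1) and Spitzer's (1956) identity; see also Abramson and Pitman (2011). Merging faces of equal slope does not change these sums, so discrete errors are allowed.
* (F3) For a half path of $B$, the levels form a Poisson process of rate $1/2$ on $\mathbb R$, with independent $\chi_1^2$ gains. Given the faces, the gaps below them are independent Brownian excursions [Groeneboom (1983)].

Let $\Gamma^\pm_t$ be the total gain of the right and left faces at $0$ with levels in $(0,t]$, and let $\Gamma_t=\Gamma^+_t+\Gamma^-_t$. For $B$ this is a compound Poisson process with
$$Ee^{\mu\Gamma_t}=e^{t\psi(\mu)},\qquad \psi(\mu)=(1-2\mu)^{-1/2}-1 .$$
Let $\psi^*$ be the Legendre transform of $\psi$. The number $c_*=\psi'(1/3)=3\sqrt3$ satisfies $\psi^*(c_*)=1$. Put
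$$V_t=c_*t-\Gamma_t,\qquad \Delta=\int_0^\infty(2e^{-t/2}-e^{-t})\,d\Gamma_t .$$
Let $\mathcal F_t$ be generated by the segments with levels at most $t$. Let $P_\mu$ be the law of the path obtained from (F3) by multiplying the intensity of faces of positive level by $e^{\mu\cdot\text{gain}}$. On $\mathcal F_t$ it has density $e^{\mu\Gamma_t-t\psi(\mu)}$ with respect to Wiener measure.

For $\lambda<1/3$ put $Q_\lambda=P_\lambda$. Under $P_{1/3}$ the process $V$ is centered. Let $h(x)$ be the expected number of its strict descending ladder heights in $[-x,0]$, counting the initial one. Then $h(0)=1$ and $h(x)\le C(1+x)$. Define a $\sigma$-finite measure $Q_{1/3}$, carried by $\{\inf V>-\infty\}$, by
$$Q_{1/3}\big(E\cap\{\inf V\ge-x\}\big)=E_{1/3}\Big[h(x+V_t);\,E,\ \inf_{[0,t]}V\ge-x\Big],\qquad E\in\mathcal F_t. \tag{2.3}$$
This is $h(x)$ times the law of the process conditioned to stay above $-x$. These measures are consistent in $x$ [Chaumont and Doney (2005)].

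As in Kahane and Peyrière (1976) and Shamov (2016), we specify a chaos by how the path looks from one of its typical points. Write $\omega_x=\omega(\cdot-x)-\omega(-x)$. Then $Z_\lambda$ is the $B$-measurable random measure satisfying
$$E\int\Phi(x,B)\,Z_\lambda(dx)=\iint\Phi(x,\omega_x)\,e^{-\lambda\Delta(\omega)}\,Q_\lambda(d\omega)\,dx \tag{2.4}$$
for all measurable $\Phi\ge0$. This identity determines $Z_\lambda$ and makes it stationary. Since formally $W(0)=\Gamma_\infty-\Delta$, the measure $Z_\lambda$ is a renormalized version of $e^{\lambda W(x)}dx$. Its existence is part of the next result.

**THEOREM 2.1.** *Let the errors and $\lambda$ be as in Theorem 1.1, with $\sigma=1$. Then $Z_\lambda$ exists, and a.s. it is locally finite, nonatomic and of full support. Let $a_N$ be a median of $\max_{[0,1]}W$, maxima being taken over multiples of $1/N$. For nondegenerate compact intervals $A_1,\dots,A_p$ with rational endpoints and disjoint interiors,*
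$$\big(S,\ (\max\nolimits_{A_i}W-a_N)_{i\le p}\big)\to_d\big(B,\ (\eta(A_i))_{i\le p}\big)\qquad\text{as }N\to\infty .$$
*Given $B$, the $\eta(A_i)$ are independent, and*
$$P\{\eta(A)\le v\mid B\}=\exp\{-\kappa e^{-\lambda v}Z_\lambda(A)\}, \tag{2.5}$$
*where $\kappa$ solves $E\exp\{-\kappa Z_\lambda([0,1])\}=1/2$.*

The threshold in (1.4) has a simple explanation. Faces of level $t$ have length about $e^{-t}$, so about $e^{t\{1-\psi^*(v)\}}$ distinguishable locations have $W_0^t\approx vt$. On top of this, a short run of large errors can add a gain $w$, with probability about $e^{-w/(2\tau^2)}$. The best combination has $v=\psi'(1/(2\tau^2))$, unless that exceeds the largest available speed $c_*$.

Sections 3.1 and 3.2 make this first-order picture rigorous. We then cut the line into cells of length roughly $e^{-T}$, with $T=o(\log N)$. The maximum of $W$ over a cell is the sum of an essentially Brownian part and an independent part $U$, whose law is unknown. A ratio limit theorem (Section 3.3) shows that the law of $U$ enters the mean number of high cells only through one scalar factor. Section 3.4 shows that high cells are isolated. These two facts give (2.5).

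**REMARK 2.1.** Since the law of $U$ is never computed, the error tail need not be regular. The boundary case $\tau^2=3\sigma^2/2$ is included.

**REMARK 2.2.** We do not treat $\tau=\infty$ or errors with unequal distributions, and we claim no new almost sure rate.

## 3. Proofs

Put $L=\log N$. The letters $c$ and $C$ denote small and large positive constants. For $S$, all locations and endpoints are multiples of $1/N$, and rounding is suppressed. A quantity in (2.1) is *computed within* $J$ if only intervals $[a,b]\subset J$ are allowed. It is then no larger than before and depends only on the errors in $J$.

### 3.1. Localization and a bound for the high levels

Let $\Omega_t$ be the set of paths with $|\omega(x)|\le|x|/2$ for $|x|\ge t^3$ and
$$|\omega(b)-\omega(a)|\le t\{(b-a)\vee e^{-t-\sqrt t}\}^{1/2},\qquad -t^3\le a<b\le t^3 .$$
By Komlós, Major and Tusnády (1976), we can couple $S$ and $B$ so that
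$$\sup_{|x|\le L^3}|S(x)-B(x)|\le L^2/\sqrt N \tag{3.1}$$
outside an event of probability $e^{-cL^2}$.

Fix $\epsilon>0$ and let $C\le t\le(1-\epsilon)L$. A Gaussian union bound, (3.1) and the exponential maximal inequality show that $S,B\in\Omega_t$ outside an event of probability $e^{-ct^2}$. Errors of this size are negligible against every probability of order at least $e^{-Ct}$, and we omit them in such comparisons.

**LEMMA 3.1.** *Let $t$ be large, $\omega\in\Omega_t$, $|x|,|x'|\le t$, $r\ge0$ and $0\le j\le t$.*

(i) *If $r\le t+\sqrt t$ and $y\ge e^{r/2}$, a maximizing interval in $M_x(y)$ has length at most $t^2e^{-r}$ and increment at most $t^2e^{-r/2}$.*

(ii) *If $r\le j$ and $|x-x'|\le t^{-8}e^{-j}$, then $|W_r^j(x)-W_r^j(x')|\le1/t$.*

(iii) *Let $\tilde\omega\in\Omega_t$ have the same increments as $\omega$ outside an interval $J$ with $|J|\le t^{-10}e^{-j}$. If $r'\le j$ or $\operatorname{dist}(x,J)\ge e^{-j-2}$, then the values of $W_r^{r'}(x)$ for the two paths differ by at most one.*

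PROOF. On a maximizing interval, $y(b-a)\le\omega(b)-\omega(a)$. This gives (i).

In (ii), $|M_x(y)-M_{x'}(y)|$ is at most twice the oscillation of $\omega(z)-yz$ between $x$ and $x'$. Hence it is at most $4t^{-3}e^{-j/2}$ for $y\le e^{j/2}$.

In (iii), $M_x(y)$ changes by at most $2t^{-4}e^{-j/2}$. In the second case it does not change at all for $y>3te^{j/2}$, by (i). Integrate over $y$. □

By (i) and (3.1), the versions of $W_r^t$ for $S$ and $B$ differ by $o(1)$. For $B$,
$$W_r^t(0)=\Gamma_t-\Gamma_r+\Delta_t-\Delta_r,\qquad \Delta_t=\int_{(t,\infty)}\{2e^{(t-z)/2}-e^{t-z}\}\,d\Gamma_z . \tag{3.2}$$
Here $\Delta_t\ge0$ is independent of $\mathcal F_t$, and $Ee^{\mu\Delta_t}=Ee^{\mu\Delta}<\infty$ for $\mu<1/2$. Thus, for $B$,
$$E\exp\{\mu W_r^t(0)\}\le Ce^{(t-r)\psi(\mu)},\qquad 0\le\mu\le1/3. \tag{3.3}$$

Apply (3.3) with $\mu=1/3$ on a grid of mesh $t^{-8}e^{-t}$ and use Lemma 3.1(ii). For each compact interval $K$ this gives
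$$P\{\max\nolimits_KW_0^t>c_*t+C\log t\}\le t^{-2},\qquad C\le t\le L/2. \tag{3.4}$$

Define $F_t(u)=P\{\max_{0\le x\le e^{-t}}W_t^\infty(x)\ge u\}$.

**LEMMA 3.2.** *For each $\epsilon>0$ there is $C$ such that*
$$F_t(a_N-vt)\le t^Ce^{-t\{1-\psi^*(v)\}},\qquad v\ge1,\quad C\le t\le(1-\epsilon)L .$$

PROOF. Let $1\le v\le c_*$ and write $\psi^*=\psi^*(v)\in[0,1]$. We show that, for large $C_1$,
$$F_t(u)\ge t^{C_1}e^{-t(1-\psi^*)}\quad\Longrightarrow\quad P\{\max\nolimits_{[0,1]}W>vt+u-C_1\log t\}>1/2. \tag{3.5}$$
The conclusion of (3.5) fails for $u=a_N-vt+C_1\log t$. The lemma then follows on shifting $v$ by $C_1t^{-1}\log t$, because $\psi^*$ is locally Lipschitz and the bound is trivial when the shifted value exceeds $c_*$.

Put $r=A\log t$, $t'=t-20\log t$ and $m=t'-r$. For $x\in e^{-t'}\mathbb Z\cap[0,1/2]$ define two events.

* $E_x$ is the event that $W_r^{t'}(x)\ge vm-A_0\log t$ and that $W_r^j(x)\le v(j-r)+A_0\log t$ for $r\le j\le t'$. These quantities are computed within distance $t^2e^{-r}$ of $x$.
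* $H_x$ is the event that $\max_{[x,x+e^{-t}]}W_t^\infty\ge u$, computed within distance $2t^2e^{-t}$ of $x$.

By Lemma 3.1(i), $p=P(H_x)\ge F_t(u)/2$. Below, the constants in $O(\cdot)$ do not depend on $A$.

Tilt the Brownian faces with levels in $(r,t']$ by the $\mu$ with $\psi'(\mu)=v$. By the local limit theorem, $\Gamma_{t'}-\Gamma_r-vm\in[0,1]$ with tilted probability at least $cm^{-1/2}$. On this event some cyclic shift of the $m$ unit increments keeps all centered partial sums at most one. So both properties hold with probability at least $cm^{-3/2}$. Also, $\sup_{r\le j\le t'}\Delta_j=O(\log t)$ outside tilted probability $t^{-3}$.

For a suitable $A_0$, (3.2) therefore gives $P(E_x)\ge t^{-O(1)}e^{-m\psi^*}$, even if the inequalities in $E_x$ are tightened by one. Resample the errors on which $H_x$ depends and use Lemma 3.1(iii). We obtain
$$P(E_xH_x)\ge t^{-O(1)}p\,e^{-m\psi^*}. \tag{3.6}$$

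The events at $x$ and $x'$ are independent if $|x-x'|>3t^2e^{-r}$. Otherwise let $|x-x'|=e^{-j}$ and $j'=j+20\log t$. The event $E_{x'}$ implies $W_{j'}^{t'}(x')\ge v(t'-j')-O(\log t)$; this condition is dropped if $j'>t'$. On $\Omega_t$, this condition and $H_{x'}$ involve only the errors within $2t^2e^{-j'}$ of $x'$.

Resample these errors to separate $x'$ from $x$. Then separate $H_x$ and $H_{x'}$ from the lower levels as before. By Lemma 3.1(iii) and (3.3),
$$P(E_xH_xE_{x'}H_{x'})\le t^{O(1)}p^2e^{-m\psi^*}e^{-(t'-j)\psi^*}.$$
Since $\psi^*\le1$, the sum over these $x'\ne x$ is at most $t^{O(1)}p^2e^{m(1-2\psi^*)}$.

Let $\mathcal N$ count the $x$ for which $E_xH_x$ occurs. By (3.6),
$$E\mathcal N\ge t^{C_1-O(1)},\qquad \operatorname{Var}\mathcal N/(E\mathcal N)^2\le1/E\mathcal N+t^{O(1)}e^{-r}.$$
Choose $A$ large, and then $C_1$. Then $\mathcal N>0$ with probability at least $3/4$. Lemma 3.1(ii) and $M_x\ge0$ now give (3.5). □

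### 3.2. Growth of the criterion at its high points

**LEMMA 3.3.** *There is a sequence $\epsilon_N\to0$, with $\epsilon_N\ge1/L$, such that the following holds with probability tending to one. Every $x$ with $|x|\le L$ and $W(x)\ge a_N-\sqrt L$ satisfies*
$$W(x)\le a_N+\epsilon_NL,\qquad \sup_{0\le t\le L/2}|W_0^t(x)-t\psi'(\lambda)|\le\epsilon_NL .$$

PROOF. Put $\lambda_0=1/(2\tau^2)$ and $\gamma=\{1+\psi(\lambda)\}/\lambda$.

*Step 1. $\liminf a_N/L\ge\gamma$.* Take $t=(1-\epsilon)L$. If $\lambda=1/3$, then $\gamma=c_*$. Since $F_t(0)=1$, Lemma 3.2 gives $a_N>vt$ eventually for each $v\in[1,c_*)$, as required.

Suppose $\lambda=\lambda_0<1/3$, and let $I$ be the Cramér rate function of the errors. By (1.3) and convex duality, $\inf_{z>0}I(z)/z^2=\lambda$. If $k\asymp L$ consecutive errors next to $0$ have average at least $z$, then $W_t^\infty(0)\ge k(z-o(1))^2$. Cramér's theorem therefore gives $F_t(bt)\ge e^{-(\lambda b+o(1))t}$ for fixed $b>0$.

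Compare this with Lemma 3.2 at $v=\psi'(\lambda)$. Eventually $a_N\ge(v+b)t$ whenever $\lambda b<1-\psi^*(v)$. Finally, $v+\{1-\psi^*(v)\}/\lambda=\gamma$.

*Step 2. Exponential moments.* Let $t=\theta L$ with $0<\theta\le1/2$, and let $0<\mu<\lambda_0$ and $0<\mu'<1/2$. We claim that
$$\log E\exp\{\mu'W_0^t(0)+\mu W_t^\infty(0)\}=t\psi(\mu')+(L-t)\psi(\mu)+o(L). \tag{3.7}$$
Put $g_k=k^{-1/2}\sum_{i=1}^k\varepsilon_i$. By (F2), the left side is $2\sum_kk^{-1}E(e^{\chi_k}-1)$. Here $\chi_k$ is the contribution to the exponent of a face with length $k/N$ and slope $g_k\sqrt{N/k}$.

Always $0\le\chi_k\le(\mu\vee\mu')(g_k^+)^2$. On $\{g_k>\delta\sqrt k\}$ we have $\chi_k\le(\mu+o(1))g_k^2$. Moreover, $P\{g_k>z\}\le e^{-\lambda_0z^2}$ for all $z>0$. For $z\le\delta\sqrt k$ the constant $\lambda_0$ may be replaced by one that tends to $1/2$ as $\delta\to0$. Hence the $e^{\chi_k}$ have uniformly bounded moments of some order greater than one.

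Since $\chi_k=0$ unless $g_k>\sqrt{k/N}$, the terms with $k>N$ contribute $O(1)$. Let $k\approx N^\alpha$ with $0<\alpha<1$. By the central limit theorem, $2E(e^{\chi_k}-1)$ tends to $\psi(\mu')$ if $\alpha>1-\theta$, and to $\psi(\mu)$ if $\alpha<1-\theta$. Bounded convergence in $\alpha$ gives (3.7).

*Step 3. Union bounds.* There are $e^{L+o(L)}$ locations with $|x|\le L$. Taking $\mu'=\mu\uparrow\lambda$ shows that $\max_{|x|\le L}W\le(\gamma+o_P(1))L$. Hence $a_N/L\to\gamma$.

Next take $\mu'=\mu\pm\zeta$ and let $\mu\uparrow\lambda$. The expected number of $x$ with $W(x)\ge a_N-\sqrt L$ and $\pm\{W_0^t(x)-t\psi'(\lambda)\}>\delta L$ is at most
$$\exp\big[L\{1+\psi(\lambda)-\lambda\gamma+O(\zeta^2)-\zeta\delta+o(1)\}\big].$$
This tends to zero for small $\zeta$. Monotonicity in $t$ reduces the supremum in the lemma to finitely many values of $\theta$. □

### 3.3. A ratio limit theorem

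In this subsection the path is Brownian. Let $d_j=\lceil\log^2j\rceil$. Let $\widehat\Gamma_t=\sum\ell(u-1)^2$, summed over the faces with levels in $(0,t]$. Then $\Gamma_t-\widehat\Gamma_t\uparrow\Delta$. For an integer $T$, and with $j$ running through integers, define
$$\mathcal B_\beta=\{V_j\ge-\beta-j^{1/20}\ \text{ for }0\le j\le T\},$$
$$\mathcal S_k=\big\{V_j\ge j^{1/20},\ \ \Gamma_{(j+2d_j)\wedge T}-\Gamma_{j-2d_j}\le\log^3j,\ \ \Gamma^\pm_{j-d_j}-\Gamma^\pm_{j-2d_j}\ge1\ \text{ for }k\le j\le T\big\}.$$
Under $Q_\lambda$, the event $\mathcal B_\beta$ is understood with $T=\infty$. Put
$$q_T(w)=\frac{\varrho\,e^{-T\psi^*(w/T)}}{\lambda\sqrt{2\pi T\psi''(\lambda)}},\qquad \varrho=\begin{cases}1,&\lambda<1/3,\\ 1-w/(c_*T),&\lambda=1/3.\end{cases}$$
A *test function* $\phi$ is a uniformly continuous $[0,1]$-valued function of finitely many values of the path.

**LEMMA 3.4.** *Let $T\to\infty$, $w/T\to\psi'(\lambda)$ and $w\le c_*T-T^{1/4}$. Fix $\beta>0$ and $v\in\mathbb R$.*

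(i) *For all $x,x'\ge0$,* $\ P\{\min_{j\le T}V_j\ge-x,\ \Gamma_T\ge w-x'\}\le C(1+x)^2e^{x'}q_T(w)$.

(ii) $\lim_k\limsup_TP(\mathcal B_\beta\setminus\mathcal S_k,\ \Gamma_T>w+v)/q_T(w)=0$. *This remains true if each inequality in $\mathcal S_k$ is tightened by one.*

(iii) *Let $\phi$ be a test function. For all but finitely many $x$, and any $x_T\to x$,*
$$\frac{E[\phi(B_{x_T});\,\mathcal B_\beta,\ \widehat\Gamma_T>w+v]}{q_T(w)}\to e^{-\lambda v}\int_{\mathcal B_\beta}\phi(\omega_x)e^{-\lambda\Delta}\,dQ_\lambda<\infty .$$

PROOF. Choose $\mu$ with $\psi'(\mu)=w/T$, so that $\mu\to\lambda$. On $\mathcal F_T$,
$$dP=e^{-T\psi^*(w/T)}e^{-\mu(\Gamma_T-w)}\,dP_\mu. \tag{3.8}$$
Under $P_\mu$, the process $\Gamma$ is a rescaling in space and time of $\Gamma$ under $P$. So the nonlattice local limit theorem [Stone (1965)] holds uniformly in $\mu$. So does the bound $C(1+t)^{-1/2}$ on the probability that $\Gamma_t$ lies in a given unit interval.

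For (i) and (ii) we bound $P_\mu$-probabilities with $\Gamma_T-w$ in a unit interval, and sum them with the geometric weights in (3.8). For (iii) we first prove that, for bounded $\mathcal F_k$-measurable $\Phi\ge0$ and bounded intervals $J$,
$$E_\mu[\Phi;\,\mathcal B_\beta,\ \Gamma_T-w\in J]=\frac{\varrho|J|}{\sqrt{2\pi T\psi''(\lambda)}}\Big\{\int_{\mathcal B_\beta}\Phi\,dQ_\lambda+o(1)\Big\}. \tag{3.9}$$

*Step 1. The case $\lambda<1/3$.* Part (i) follows from the unit interval bound. Since $V$ has positive drift, the conditions of $\mathcal S_k$ with index $j$ fail with $P_\mu$-probability at most $e^{-c\log^2j}$. For $j\le T/4$, the Markov property at time $2j$ supplies a further factor $CT^{-1/2}$. For larger $j$ no factor is needed. This proves (ii).

By the same bound, $\mathcal B_\beta$ may be cut off at a large fixed time in (3.9). The Markov property and the local limit theorem then give (3.9).

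*Step 2. Upper bounds for $\lambda=1/3$.* Put $z=c_*T-w\ge T^{1/4}$. Under $P_\mu$, the process $V$ has drift $\delta=z/T$, and by thinning it dominates $V$ under $P_{1/3}$. The ballot theorem [Takács (1967)] states that
$$P_\mu\{\inf\nolimits_{[0,t]}V\ge0\mid V_t\}=V_t^+/(c_*t). \tag{3.10}$$
Under $P_{1/3}$, the process reaches $x$ before becoming negative with probability $1/h(x)$ [Bertoin (1996), Chapter VII]. Write $t_1=1+t$. Averaging (3.10) and using the strong Markov property, we get
$$P_\mu\{\inf\nolimits_{[0,t]}V\ge-x\}\le C(1+x)(\delta+t_1^{-1/2}).$$
Also $P_\mu\{\sup_{[0,t]}V\le y\}\le C(1+y)t_1^{-1/2}$, by domination and the corresponding bound for centered walks [Kozlov (1976)].

Apply these two bounds to the first third of $[0,t]$ and to its reversed last third. Apply the unit interval bound to the middle third. For $y\ge-x$ this gives
$$P_\mu\Big\{\inf_{[0,t]}V\ge-x,\ y-1\le V_t\le y\Big\}\le C(1+x)\,\frac{\delta+t_1^{-1/2}}{t_1^{1/2}}\,\min\Big\{1,\frac{1+x+y}{t_1^{1/2}}\Big\}. \tag{3.11}$$
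For $T/2\le t\le T$ the right side is at most $C(1+x)(z+x+y)T^{-3/2}$. This proves (i), because $V_t\ge V_{\lceil t\rceil}-c_*$.

For (ii), suppose first that $V_j<j^{1/20}+1$ for some $j\ge k$, and take the last such $j$. On $\mathcal B_\beta$ we then have $\inf_{[0,T]}V\ge-x_j$ and $V_j\le x_j$, where $x_j=\beta+c_*+j^{1/20}$.

Put $\theta=1/3-\mu$. On $\{V_j\le x_j\}$, the density of $P_\mu$ with respect to $P_{1/3}$ on $\mathcal F_j$ is at most $e^{\theta x_j-c\theta^2j}\le C$. By (3.11) with $\delta=0$, the path up to time $j$ therefore contributes a factor $Cx_j^3j^{-3/2}$.

Apply (3.11) to the rest of the path and divide by $zT^{-3/2}$. The indices $j\le T/2$ give at most $C\sum_{j\ge k}x_j^4j^{-3/2}=O(k^{-3/10})$. The remaining indices give at most $CT^{1/5}(T^{-1/2}+z^{-1}\log T)\to0$.

Suppose next that there is no such $j$, but that another condition of $\mathcal S_k$ fails at index $j$. This failure has $P_\mu$-probability at most $e^{-c\log^2j}$, which suffices for $j>T/4$. For $j\le T/4$, use $V_{2j}\le2c_*j$ and (3.11) to gain a factor $Cj^2zT^{-3/2}$ from the path after time $2j$. Summing over $j\ge k$ proves (ii).

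*Step 3. Proof of (3.9) for $\lambda=1/3$.* Fix $x$. Decompose $\{\inf_{[0,T]}V\ge-x,\ \Gamma_T-w\in J\}$ according to the descending ladder epoch at which the minimum is attained. By Step 2, epochs later than a large fixed time contribute an arbitrarily small multiple of $\varrho T^{-1/2}$.

After an earlier epoch, the strong Markov property, (3.10) and the local limit theorem give the factor $(1+o(1))\varrho|J|\{2\pi T\psi''(\lambda)\}^{-1/2}$. Also, $P_\mu\to P_{1/3}$ on bounded time intervals. Summing over the epochs thus multiplies this factor by $h(x)$.

The same argument applies from any fixed starting time. By the Markov property and (2.3), formula (3.9) holds with $\{\inf V\ge-x\}$ in place of $\mathcal B_\beta$. On this event $\mathcal B_\beta$ restricts only a bounded number of the $V_j$, so it can be absorbed into $\Phi$. Let $x\to\infty$ and use Step 2. This gives (3.9) and $Q_\lambda(\mathcal B_\beta)<\infty$.

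*Step 4. Proof of* (iii). On $\mathcal B_\beta\cap\Omega_T$, the faces of level above $k$ have total length and total height at most $e^{-k/3}$ when $k$ is large. Hence $\Gamma_T-\widehat\Gamma_T$ is within $2e^{-k/3}$ of $\Gamma_k-\widehat\Gamma_k$.

Suppose that $x$ is neither zero nor a point at which $\phi$ evaluates the path. Take the infimum and the supremum of $\phi(B_{x_T})$ over the possible lengths and heights of these faces and over $|x_T-x|\le e^{-k/3}$. The two bounds are $\mathcal F_k$-measurable. By continuity of the path, both tend to $\phi(\omega_x)$ as $k\to\infty$, $Q_\lambda$-a.e. on $\mathcal B_\beta$.

Now (3.8), (3.9) and $\int_{v+\Delta}^\infty e^{-\lambda y}dy=\lambda^{-1}e^{-\lambda(v+\Delta)}$ give (iii). □

### 3.4. Counting high cells

Return to $S$, and put $T_0=\sqrt{\epsilon_N}\,L$. For an integer $T\in[T_0,4T_0]$, partition the line into *cells* $D$ of length $|D|=T^{-8}e^{-T}$. The *core* of a cell is what remains after a fraction $1/T$ is removed at each end.

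The faces of $D$ are those of the two half paths that start at its endpoints and lead away from it. The variables $\Gamma^\pm,\Gamma,\widehat\Gamma,V$ and the events $\mathcal B_\beta,\mathcal S_k$ now refer to these faces.

*Comparison with $B$.* For each cell, outside an event of probability $N^{-1/5}$,
$$\Gamma_j^\pm\ (j=1,\dots,T)\text{ and }\widehat\Gamma_T\text{ are within }N^{-1/5}\text{ of their Brownian versions.} \tag{3.12}$$
To see this, write $M(y)=\sum\ell(u-y)^+$ for one half path. By (3.1), the two versions of this convex function differ by at most $\delta=2L^2/\sqrt N$ for $y\ge3/4$. By (F3), outside probability $CT\sqrt\delta$, no Brownian slope lies within $\sqrt\delta$ of any $e^{j/2}$, $0\le j\le T$. The one-sided derivatives of the two versions at these points then differ by at most $4\sqrt\delta$.

Integration by parts expresses the variables in (3.12) linearly in $M$, its integral and these derivatives, with coefficients $O(e^T)=N^{o(1)}$. This proves (3.12). Since $q_T(w)\ge e^{-2T}$, Lemma 3.4 carries over to the faces of a cell. For part (iii) we take $\beta$ to be a continuity point of $Q_\lambda(\mathcal B_\beta)$, as we do from now on.

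*The criterion in a cell.* Let $R_t=\sum\ell\{(u-1)^2-(u-e^{t/2})^2\}$, summed over the faces with level above $t$. As in Lemma 3.1(ii), on $\Omega_T$,
$$|W_0^t(x)-\widehat\Gamma_t-R_t|\le1/T,\qquad x\in D,\ t\le T. \tag{3.13}$$
A face contributes at most $\min(\ell u^2,2\ell ue^{t/2})$ to $\widehat\Gamma_t+R_t$. By Lemma 3.1(i), the faces with level above $t'$ contribute at most $4T^2e^{(t-t')/2}$ in all. Hence
$$W_0^t(x)\le\widehat\Gamma_{t'}+1,\qquad x\in D,\ \ t+d_T\le t'\le T. \tag{3.14}$$
Also $\Gamma_t-\widehat\Gamma_t\le4t_0^2$ on $\Omega_{t_0}$, for any large fixed $t_0$. So (3.4) and (3.13) give, for compact $K$,
$$\lim_{\beta\to\infty}\limsup_NP\{\mathcal B_\beta\text{ fails for some cell meeting }K\}=0. \tag{3.15}$$

With $\max\varnothing=-\infty$, define
$$U=R_T+\max\big\{W_T^\infty(x):\ x\text{ in the core},\ R_T+W_T^{T+d_T}(x)\le\log^3T\big\}.$$
For $x\in D$ and $y\ge e^{T/2}$, the supremum $M_x(y)$ is attained within $D$ and its two segments with levels above $T$. By (F1), *$U$ is therefore independent of the segments with levels at most $T$.*

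Let $U^\circ$ be the maximum over the core of $W_{T+d_T}^\infty$, computed within $D$. It is independent of all the faces of $D$. On $\Omega_T$ the restriction to $D$ has no effect, so that $U\le U^\circ+\log^3T$.

We need one crude estimate. Let $E$ be a set of sequences $(\Gamma_j)_{j\le T}$, and let $E^+$ be its neighborhood of radius one in the maximum norm. For each $C_2$ there is $C$ such that
$$P\{E,\ \Gamma_T\le6T,\ \Gamma_T+U^\circ\ge a_N-C_2\log^3T\}\le e^{-T+C\log^3T}\Big\{\sup_{0\le\mu\le0.4}P_\mu(E^+)+N^{-1/6}\Big\}. \tag{3.16}$$
Indeed, let $T\le w\le6T$. By (3.12) and tilting,
$$P\{E,\ w-1\le\Gamma_T\le w\}\le Ce^{-T\psi^*(w/T)}P_\mu(E^+)+N^{-1/5},\qquad\psi'(\mu)=w/T.$$
By Lemma 3.2,
$$P\{U^\circ\ge a_N-w-C_2\log^3T\}\le e^{-T+T\psi^*(w/T)+C\log^3T}.$$
Multiply these bounds and sum over integers $w$. The event $\Gamma_T\le T$ is treated as the case $w=T$, $\mu=0$.

Let $\mathcal A$ be the family of nondegenerate compact intervals with rational endpoints. Let $x_A$ be the first maximizer of $W$ in $A$.

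**LEMMA 3.5.** *There is a deterministic choice of $T\in[T_0,2T_0]$ and of the partition with the following property. For every $A\in\mathcal A$, with probability tending to one, either $W(x_A)<a_N-\log T_0$ or all of the following hold:*

(a) *$x_A$ lies in the core of a cell;*

(b) $W_{T-d_T}^{T+d_T}(x_A)\le\log^3T-2$;

(c) $W_0^T(x_A)\le c_*T-T^{0.3}$.

PROOF. Choose $T$ and the offset of the partition uniformly at random. It suffices to show that the failure probability for each $A$ tends to zero. We can then sum over $\mathcal A$ with summable positive weights and fix a choice that does no worse than the average.

Condition (a) fails with probability $O(1/T_0)$. By (3.4), $W_0^{5T_0}(x_A)\le30T_0$ with probability tending to one. The left side of (b) then has average $O(\log^2T_0)$ over $T$, so (b) follows from Markov's inequality.

The same argument provides an auxiliary $T_1\in[3T_0,4T_0]$ and a partition satisfying (a) and (b). By (3.14) and (3.15), the auxiliary cell containing $x_A$ then has $\Gamma_{T_1}\le6T_1$ and $\Gamma_{T_1}+U^\circ\ge a_N-2\log^3T_1$.

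Let $E$ be the event that $|V_j|\le4T_0^{0.3}$ for more than $T_0^{0.95}$ integers $j\le T_1$. Under $P_\mu$, and from any starting point, the expected number of visits to $[-5T_0^{0.3},5T_0^{0.3}]$ by time $T_1$ is $O(T_0^{0.8})$. This follows from the unit interval bound. The Markov property then gives $P_\mu(E^+)\le2\exp(-cT_0^{0.15})$. Summing (3.16) over the cells, we see that the auxiliary cell containing $x_A$ avoids $E$ with probability tending to one.

If (c) fails at $T$, then (3.14) and (3.15) give $|V_j|\le4T_0^{0.3}$ for that cell at $j=T+d_{T_1}$. So (c) fails for only $o(T_0)$ values of $T$. □

Fix this choice. Call $w$ *admissible* if
$$|w/T-\psi'(\lambda)|\le\epsilon_N^{1/4}\quad\text{and}\quad w\le c_*T-T^{1/4}.$$
Given $\beta$ and $v$, call a cell *high* if
$$a_N-U\text{ is admissible},\qquad\mathcal B_\beta\text{ holds},\qquad\widehat\Gamma_T+U>a_N+v .$$
On $\Omega_T$, a high cell contains a point with $W>a_N+v-1/T$, by (3.13).

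Conversely, suppose that $W(x_A)>a_N+v+1/T$. By (a), (b), (3.13) and (3.14), the point $x_A$ takes part in the maximum that defines $U$ for its cell. Moreover, $\widehat\Gamma_T$ is within $\log^3T$ of $W_0^T(x_A)$. Lemma 3.3 and (c) then show that $a_N-U$ is admissible. Hence, for $A\subset K$,
$$\limsup_NP\{\max\nolimits_AW>a_N+v+1/T,\ \text{no cell meeting }A\text{ is high}\}\le\epsilon(\beta,K), \tag{3.17}$$
where $\epsilon(\beta,K)\to0$ as $\beta\to\infty$, by (3.15).

Let $\Xi(A)$ be the number of high cells contained in $A$. Put
$$\kappa_N=|D|^{-1}E[q_T(a_N-U);\ a_N-U\text{ admissible}],\qquad \nu_A^\beta(\phi)=\int_A\int_{\mathcal B_\beta}\phi(\omega_x)e^{-\lambda\Delta}\,dQ_\lambda\,dx .$$

**LEMMA 3.6.** (i) *For every test function $\phi$ and every $A\in\mathcal A$,*
$$E[\phi(S)\,\Xi(A)]=\kappa_N\{e^{-\lambda v}\nu_A^\beta(\phi)+o(1)\}+o(1).$$
(ii) *There are numbers $\delta_k\to0$, depending on $\beta$ and $v$, such that for large $k$ and $|A|\le e^{-k}$,*
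$$E\{\Xi(A)-1\}^+\le\kappa_N\{\delta_k|A|+o(1)\}+o(1).$$

PROOF. There are $O(T^8e^T)$ cells in $A$, so the complement of $\Omega_T$ contributes $o(1)$.

(i) Delete from $S$ a cell and its two segments with levels above $T$, and close the gap. On $\Omega_T$ this changes $\phi(S)$ by $o(1)$. The resulting path, $\mathcal B_\beta$ and $\widehat\Gamma_T$ are jointly independent of $U$.

Condition on $U$, and apply (3.1), (3.12) and Lemma 3.4(iii) with $w=a_N-U$. That lemma holds along every admissible sequence, hence uniformly in admissible $w$. Sum over the cells and use bounded convergence.

(ii) Call a high cell *strong* if $\mathcal S_k$ holds. Lemma 3.4(ii) gives the required bound for the expected number of high cells that are not strong. It remains to count the strong cells $D\subset A$ for which $A$ contains another strong cell $D'$.

*Step 1. Two properties of a strong cell.* Let $k\le t\le T$ be an integer. A face of level $r$ has length $e^{-r}$ times its gain. So the faces with level above $t$ have total length at most
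$$\int_{(t,T]}e^{-r}\,d\Gamma_r+2T^2e^{-T}\le t^3e^{-t}. \tag{3.18}$$
Next, let $x'$ attain the maximum in the definition of $U$. Then
$$W_t^\infty(x')\ge b_t:=a_N-c_*t+t^{1/20}/2\qquad\text{for }k\le t\le T\text{ and for }t=T+d_T. \tag{3.19}$$

To see this, note that $W(x')\ge a_N+v-1$. In (3.13), the faces with levels at most $T$ contribute at most
$$\int_{(0,T]}\min\{1,2e^{(t-r)/2}\}\,d\Gamma_r\le c_*t-t^{1/20}+C .$$
The other faces contribute at most $\min\{\log^3T,4T^2e^{(t-T)/2}\}=O(\log^3t)$. For $t=T+d_T$, use instead $W_0^t(x')\le\Gamma_T+\log^3T+1$.

By convexity, $1-\psi^*(y)\ge(c_*-y)/(c_*-1)$ on $[1,c_*]$. Lemma 3.2 therefore gives
$$F_t(b_t)\le\exp(-ct^{1/20}). \tag{3.20}$$

*Step 2. A second strong cell forces a rare event.* Let $x'\in D'$ be as in Step 1. Let $j_0$ be the least integer with $j_0+2d_{j_0}>T$. Define $j\in[k,j_0]$ by $e^{-j-1}<\operatorname{dist}(x',D)\le e^{-j}$, taking $j=j_0$ for all smaller distances.

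* If $j<j_0$, put $t=j+2d_j$ and *mark* the two segments of $D$ with levels in $(j-2d_j,t]$.
* If $j=j_0$, put $t=T+d_T$ and mark the two segments with levels above $j-2d_j$.

By the last condition in $\mathcal S_k$, the marked segments extend to distance at least $e^{-j+d_j}$ from $D$. For $j<j_0$, they begin within distance $t^3e^{-t}$ of $D$, by (3.18). By (3.18) for $D'$, the quantity $W_t^\infty(x')$ can be computed within distance $2t^3e^{-t}$ of $x'$. For $j=j_0$, the marked segments begin at $D$, and $W_t^\infty(x')$ can be computed within $D'$.

In both cases the following event $E_j$ occurs: one of the marked segments contains a point at which $W_t^\infty$, computed within that segment, is at least $b_t$. This event depends only on the marked segments. On $\Omega_j$ they lie within distance $j^2e^{-j+2d_j}$ of $D$. By (3.20),
$$P(E_j)\le e^{-cj^2}+e^{C\log^2j}F_t(b_t)\le\exp(-cj^{1/20}). \tag{3.21}$$

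*Step 3. Resampling.* Replace the marked segments by independent copies, and let $\tilde\Gamma$ be the resulting gain process. By (F1), it has the law of $\Gamma$ and is independent of $E_j$. With probability at least $1/2$, independently of $S$, the new segments have gain at most $\log^3j$ up to level $T$. If $D$ is strong, then $|\tilde\Gamma-\Gamma|\le\log^3j$ on $[0,T]$ on this event.

For $j<j_0$, the variable $U$ is independent of $(\tilde\Gamma,E_j)$. Apply Lemma 3.4(i) to $\tilde\Gamma$, with $x=\beta+k+\log^3j$ and $x'=|v|+\log^3j$. This gives
$$P(D\text{ strong},E_j)\le Cj^2e^{\log^3j}P(E_j)\,\kappa_N|D| .$$
For $j=j_0$, use $U\le U^\circ+\log^3T$ and the independence of $U^\circ$ from $(\tilde\Gamma,E_j)$. Then (3.16) gives
$$P(D\text{ strong},E_{j_0},\Omega_T)\le e^{-T+C\log^3T}P(E_{j_0})=o(|D|).$$
Sum over $j\ge k$ and over the cells, using (3.21). □

### 3.5. Proof of Theorem 2.1

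*Step 1. Subsequential limits.* Since $\Xi(A)\le1+\{\Xi(A)-1\}^+$, Lemma 3.6 with $\phi=1$ and a large $k$ shows that $\kappa_N$ is bounded. Since $a_N$ is a median, (3.17) and Lemma 3.6(i) show that $\kappa_N$ is bounded away from zero.

Take a subsequence along which $\kappa_N\to\kappa$ and $(S,(\max_AW-a_N)_{A\in\mathcal A})$ converges in law to some $(B,\eta)$, with $\eta(A)\in[-\infty,\infty]$. Let $v$ avoid the countably many atoms of the $\eta(A)$, and put $p_A=P\{\eta(A)>v\mid B\}$. By (3.17) and Lemma 3.6,
$$E[\phi(B)p_A]\le\kappa e^{-\lambda v}\nu_A^\beta(\phi)+\epsilon(\beta,K),\qquad A\subset K, \tag{3.22}$$
$$E[\phi(B)p_A]\ge\kappa e^{-\lambda v}\nu_A^\beta(\phi)-\delta_k|A|,\qquad|A|\le e^{-k}. \tag{3.23}$$
By approximation in $L^1$, both inequalities hold for all measurable $\phi$ with values in $[0,1]$. By (3.22), $\eta(A)<\infty$ a.s., and $P\{\eta(A)>v\}\to0$ as $|A|\to0$ within $K$.

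*Step 2. Existence of the chaos.* Divide $A$ into intervals $A_i$ of length at most $e^{-k}$. Sum (3.23) over them, with $\phi$ the indicator of a Wiener null set, and let $k\to\infty$. This shows that $\nu_A^\beta$ is absolutely continuous with respect to Wiener measure.

Disintegration gives $B$-measurable random measures $Z^\beta$ with $\nu_A^\beta(\phi)=E[\phi(B)Z^\beta(A)]$. They increase in $\beta$ to a measure $Z=Z_\lambda$ satisfying (2.4). Now (3.22) and (3.23) give
$$p_A\le\kappa e^{-\lambda v}Z(A),\qquad E\sum_i\{\kappa e^{-\lambda v}Z^\beta(A_i)-p_{A_i}\}^+\le\delta_k|A|. \tag{3.24}$$
Since $p_{A_i}\le1$, an atom of $Z^\beta$ has mass at most $e^{\lambda v}/\kappa$. Letting $v\to-\infty$ shows that $Z$ has no atoms.

*Step 3. Independence.* Let $A_1,\dots,A_p\in\mathcal A$ have disjoint neighborhoods $J_i$. Fix a large $t$, and let $W^{(i)}$ be $W_t^\infty$ computed within $J_i$. On $\Omega_t$ we have $W=W_0^t+W^{(i)}$ on $A_i$.

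Along a further subsequence, the maxima of $W^{(i)}-a_N$ over the rational subintervals of $A_i$ converge, jointly with the previous variables, to a family $\eta_i$. Pair each $\eta_i$ with the increments of $B$ in $J_i$. These pairs are independent of each other and of the remaining increments of $B$. So the $\eta_i$ are independent, and they are also conditionally independent given $B$.

The process $W_0^t$ converges locally uniformly to a continuous function determined by $B$. Use finer and finer partitions of $A_i$. Outside probability $e^{-ct^2}$, this expresses $\eta(A_i)$ as a function of $(\eta_i,B)$, which equals $-\infty$ exactly when $\eta_i(A_i)$ does.

Let $t\to\infty$. We find that the $\eta(A_i)$ are conditionally independent given $B$, and that the events $\{\eta(A_i)=-\infty\}$ are independent. By the last sentence of Step 1, the conditional independence extends to intervals with disjoint interiors.

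*Step 4. Identification.* For a partition of $A$, we now have $P\{\eta(A)\le v\mid B\}=\prod_i(1-p_{A_i})$. Refine the partition. By the second part of (3.24), this probability is at most $\exp\{-\kappa e^{-\lambda v}Z(A)\}$. As $\eta(A)<\infty$, it follows that $Z(A)<\infty$. The first part of (3.24) and the absence of atoms give the opposite inequality. This proves (2.5).

In particular, $\{Z(A)=0\}=\{\eta(A)=-\infty\}$ a.s. Put $\pi(\delta)=P\{Z([0,\delta])>0\}$. With positive probability $Z$ charges $[0,1]$, and being nonatomic it then has infinite support there. By stationarity and Fatou's lemma, $\pi(\delta)/\delta\to\infty$ as $\delta\to0$. By Step 3,
$$P\{Z(A)=0\}\le\{1-\pi(\delta)\}^{\lfloor|A|/(2\delta)\rfloor}\to0 .$$

Thus $Z$ has full support, and $\eta([0,1])$ has a continuous law with median zero. This determines $\kappa$. The limit is therefore the same along all subsequences. □

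### 3.6. Proof of Theorem 1.1

Assume $\sigma=1$ and $f_0(m_0)=0$, and put
$$N=\{(ng_0)^{2s}/B_0^2\}^{1/(2s+1)}.$$
Number the ordered design points so that $X_{(0)}\le m_0<X_{(1)}$. The correspondingly ordered errors are iid and independent of the design. Extend them to an iid sequence on $\mathbb Z$.

Let $\vartheta(x)=\sqrt Nf_0(X_{(\lceil Nx\rceil)})$. This function is nonpositive and nonincreasing away from zero. By the law of large numbers for order statistics, $ng_0(X_{(i)}-m_0)/i\to1$ in probability, uniformly for $\delta N\le|i|\le7NL^3$, for each $\delta>0$. By (1.2),
$$\vartheta(x)=-(1+o_P(1))|x|^s\qquad\text{uniformly for }\delta\le|x|\le6L^3. \tag{3.25}$$
Let $\widehat x$ be the optimal split in these coordinates. Theorem 1.1 of Shoung and Zhang (2001), applied with exponential tails, gives $P\{|\widehat x|\le L^3\}\to1$. It suffices to prove that $(S,\widehat x)\to_d(B,\xi_\lambda)$.

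*Step 1. The criterion.* For $f\ge y_0$,
$$(Y-f)^2=(Y-y_0)^2-2\int_{y_0}^f(Y-y)\,dy .$$
The upper level sets of a fit split at $x$ are nested intervals around $x$, and the maximizing intervals in (2.1) can be chosen nested. For sufficiently negative $y_0$, the least residual sum of squares at $x$ is therefore a constant minus $2\int_{y_0}^\infty\bar M_x(y)\,dy$. Here $\bar M$ is computed from $S(x)+\int_0^x\vartheta$ within the range of the design.

Thus $\widehat x$ maximizes $W+G_n$, where $G_n$ is given by (2.2) with this $\bar M$ and with $M$ computed from $S$.

*Step 2. Behavior of $G_n$.* The event that $|S(z)|\le|z|\vee R$ for all $z$ has probability tending to one as $R\to\infty$, uniformly in large $N$. Work on this event, and let $R\le\rho\le L^3$ and $|x|\le\rho$. For large $R$, (3.25) has two consequences.

* If $y\le-(4\rho)^s$, then $\vartheta-y\ge c\rho^s$ on $[-3\rho,3\rho]$. The maximizing intervals contain $[-\rho,\rho]$, so $\bar M_x(y)=\bar M_0(y)$.
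* If $y>-(4\rho)^s$, then $\vartheta-y\le-c\rho^s$ outside $[-5\rho,5\rho]$. The maximizing intervals lie in $[-6\rho,6\rho]$.

For fixed $\rho$, let $\Theta=\sup_{|z|\le\rho+1}|\vartheta(z)|$. On $\Omega_t$, for large $t$ and $y\ge e^{t/2}$, we have $M_x(y+\Theta)\le\bar M_x(y)\le M_x(y)$. So the part of (2.2) with $y\ge e^{t/2}$ is at most $2\Theta t^2e^{-t/2}$ in absolute value.

The same bounds hold for $B$. They show that $G$ is well defined and continuous. Together with (3.1) and (3.25), they show that $G_n\to G$ locally uniformly, jointly with $S\to B$.

Now take $\rho=|x|$. Removing the noise changes the first integral in (2.2) by $O(|x|^{s+1})$. Without noise, the first term of (2.2) is minus the squared $L^2$ distance from $\vartheta$ to the fits split at $x$, by Step 1.

Between $0$ and $x$, such a fit is monotone in the direction opposite to $\vartheta$. It therefore does no better there than a constant, and the squared distance is at least $c|x|^{2s+1}$. The second integral in (2.2) is nonpositive. Hence
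$$G_n(x)\le-c|x|^{2s+1},\qquad R\le|x|\le L^3. \tag{3.26}$$

*Step 3. Tightness.* The maximum of $W$ over $[0,1]$ at resolution $N$ equals the maximum of $W_t^\infty$ over $[0,e^{-t}]$ at resolution $Ne^t$. Likewise, the maximum of $W$ over $[0,1]$ at resolution $eN$ differs by $O_P(1)$ from its maximum over $[0,e]$ at resolution $N$. By Theorem 2.1, $a_{eN}\le a_N+C$ for large $N$.

Lemma 3.2 at resolution $Ne^t$, with $v=1$, now gives
$$P\{\max\nolimits_{[0,1]}W\ge a_N+Ct\}\le e^{-t/2}\qquad\text{for integers }C\le t\le L .$$
Apply this to each interval $[j,j+1]$, with $t=\lceil4\log|j|\rceil$, and use (3.26). For every $v$,
$$\lim_{R\to\infty}\limsup_nP\Big\{\max_{R\le|x|\le L^3}(W+G_n)(x)\ge a_N+v\Big\}=0. \tag{3.27}$$
Since $\max_{[0,1]}(W+G_n)-a_N$ is tight, so is $\widehat x$.

*Step 4. The limit.* Approximate $G$ by step functions in Theorem 2.1. The maxima of $W+G_n-a_N$ over intervals $A\in\mathcal A$ with disjoint interiors converge, jointly with $S$. Given $B$, the limits are independent, with distribution functions
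$$v\mapsto\exp\Big\{-\kappa e^{-\lambda v}\int_Ae^{\lambda G}\,dZ_\lambda\Big\}.$$
By (3.27), $\int_{\mathbb R}e^{\lambda G}dZ_\lambda<\infty$ a.s. This integral is positive because $Z_\lambda$ has full support.

Among independent Gumbel variables of this form there are no ties, and each is the largest with probability proportional to $\int_Ae^{\lambda G}dZ_\lambda$. Apply this to $[-R,x]$ and $[x,R]$ with $x$ rational, and let $R\to\infty$. This proves (1.5). □

PROOF OF COROLLARY 1.2. Every $\lambda\in(0,1/3]$ arises from some scale mixture of two normal laws, so all the $\xi_\lambda$ are defined.

We have $\Gamma_t/t\to\psi'(\lambda)$, $Q_\lambda$-a.e. For $\lambda<1/3$ this is the law of large numbers. For $\lambda=1/3$ it follows from (2.3), Chernoff's bound and the Borel–Cantelli lemma, because $h(x+V_t)=O(t)$. By (2.4) and (1.5), the gains of the faces of $B$ at $\xi_\lambda$ therefore accumulate at rate $\psi'(\lambda)$ a.s. Since $\psi'$ is strictly increasing, the joint laws are mutually singular.

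Let $I_j=[(2j-1)R,(2j+1)R]$ and $\zeta_j=Z_\lambda(I_j)/\sum_{|i-j|\le k}Z_\lambda(I_i)$. Then $\zeta_0+\dots+\zeta_k\le1$, so $E\zeta_0\le1/(k+1)$ by stationarity. Let $O$ be the oscillation of $G$ on $\bigcup_{|i|\le k}I_i$. By (1.5),
$$P\{|\xi_\lambda|\le R\}\le\frac2{k+1}+P\{\lambda O>\log2\}.$$
Let $\lambda\downarrow0$ and then $k\to\infty$. □
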